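\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mc}{\mathcal}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mm}{\mathfrak{m}}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{remark}
\newtheorem{rmq}{Remark}
\newenvironment{pr}{\noindent {\bf Proof. }}{\hfill$\square$\medskip}

\title{The three phases of Wigner's bordered matrices with Gaussian entries}
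\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the local eigenvalue statistics of the diagonal matrix $\diag(k)_{k\in\Z}$ perturbed by a real symmetric Gaussian band matrix of width $W\to\infty$, whose entries have size $g$. The limit is a lattice if $g\to0$, the GOE sine process if $1\ll g\le W^{3/2-\sigma}$ for a fixed $\sigma>0$, and a Poisson process if $g\gg W^{3/2}\log W$. This establishes the transition at the exponent $3/2$ predicted by Feingold, Leitner and Wilkinson.
\end{abstract}

\section{Local spectrum of a diagonal matrix perturbed by a band matrix}

This paper is about the eigenvalues of $H=D+gX$, where $D$ is diagonal with equally spaced entries and $X$ is a random band matrix. These are the {\it bordered matrices} of Wigner \cite{Wig}, with Gaussian entries in place of random signs. Benaych-Georges and Enriquez \cite{BE} computed the first order effect of a band perturbation on the spectral density, and asked what happens when the dimension and the size of the perturbation vary together. For smooth linear statistics this was answered in \cite{BEM}. We treat the question on the scale of the spacing between eigenvalues, where two transitions appear.

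The proof rests on Schur complements, and on the fact that the resistances of an electrical network built from the resolvent are almost preserved when Gaussian noise is added.

\bigskip

We make the following assumptions:
\begin{enumerate}
\item[(a)] $D$ acts on $\ell^2(\Z)$ by $De_k=ke_k$,
\item[(b)] $X=[X_{jk}]_{j,k\in\Z}$ is real symmetric, and its entries are independent (up to symmetry) centered Gaussian variables with variance $(1+\delta_{jk})\mathbf 1_{|j-k|\le W}$,
\item[(c)] $W$ tends to infinity, and the coupling $g>0$ and the energy $E\in\R$ are deterministic functions of $W$.
\end{enumerate}

Almost surely $X_{jk}=O(\sqrt{\log(2+|j|)})$, so $H=D+gX$ is self-adjoint with compact resolvent. We study the point process
$$\Xi=\sum_{\xi\in\operatorname{spec}H}\delta_{\xi-E}.$$
No rescaling is needed. Indeed, the shift of $\Z$ conjugates $H$ to an operator with the law of $H+1$. Hence, if $\nu$ is the averaged spectral measure of $e_0$, the mean number of eigenvalues in $[x,x+1)$ is
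\begin{equation}\label{one}
\sum_{k\in\Z}\nu\big([x-k,x-k+1)\big)=1.
\end{equation}
We denote by $\Sine$ the bulk limit of the GOE, normalized to have intensity one. Point processes converge in law for the vague topology.

\begin{Th}\label{main}
Assume {\rm(a)}, {\rm(b)} and {\rm(c)}.
\begin{enumerate}
\item[(i)] If $g\to0$, then for all $k\in\Z$ and $\delta>0$, with probability tending to one, $H$ has exactly one eigenvalue in $[k-\frac12,k+\frac12)$, and this eigenvalue lies within $\delta$ of $k$.
\item[(ii)] If $g\to\infty$ and $g\le W^{3/2-\sigma}$ for a fixed $\sigma>0$, then $\Xi$ converges to $\Sine$.
\item[(iii)] If $g/(W^{3/2}\log W)\to\infty$, then $\Xi$ converges to the Poisson process with intensity one.
\end{enumerate}
\end{Th}

\begin{rmq}
Here is the meaning of the exponent. Put $N=g\sqrt{2W+1}$. For $g^2\gg W$, the sites available at energy $E$ form the {\it energy shell} $|k-E|\le2N$. The second transition occurs when $N$ reaches the localization length $W^2$ of the band. The parameter $W^{3/2}/g$ was identified, by heuristic arguments and simulations, by Feingold, Leitner and Wilkinson \cite{FLW,WFL}; see also \cite{CCGI}. The theorem says nothing about the two crossovers, $g\asymp1$ and $W^{3/2-o(1)}\le g\le CW^{3/2}\log W$, nor about non-Gaussian entries.
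\end{rmq}

\begin{rmq}
For band matrices without the term $D$, the transition is now established: see \cite{YY,ER} for delocalization and universality, \cite{Dro} for localization, \cite{FZ} for Poisson statistics, \cite{GR} for the crossover and \cite{Yin} for deterministic hopping. Diagonal matrices perturbed by a full matrix are treated in \cite{LSY,vSW,CEH}. In the range $W\ll g^2\ll W^3$, our model belongs to neither class. The local density varies along the shell and vanishes at its two ends, so that a spectral edge is present at every energy. We know of no earlier proof of the transition for this model.
\end{rmq}

\begin{rmq}
Several ideas are borrowed. The reduction to a single block is the mean-field reduction of \cite{BEYY}. Resolvents are followed along characteristics as in \cite{vSW,YY,ER}, and Lemma \ref{MF} is of a known type (see \cite{CEH} and its references). The network of Section \ref{s:chain} is suggested by B\"uttiker's voltage probes \cite{But}; resistances also control the sigma model of \cite{DSZ}. Section \ref{s:loc} adapts the method of Schenker \cite{Sch} and Drogin \cite{Dro} to triangular blocks and a varying potential, and Section \ref{s:poi} follows Minami \cite{Min}. The main new points are Proposition \ref{chain}, which allows very general boundary conditions, and Lemma \ref{sand}, which makes any analysis of the ends of the shell unnecessary.
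\end{rmq}

The rest of this section is the proof of Theorem \ref{main}. By stationarity we assume $|E|\le1$.

\subsection{Conventions and quoted results}
The letters $c,C$ denote positive constants independent of $W$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and we identify vectors with diagonal matrices. A {\it GOE of variance $s$} has entries of variance $(1+\delta_{jk})s$.

Given a large parameter $n$, we put $\av{B}=\frac1n\Tr B$. An event holds {\it with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-p})$ for all $p$, and $x\prec y$ means that for each $\eps>0$, $|x|\le n^\eps y$ w.o.p. The {\it rate} of a continuous martingale is the derivative of its quadratic variation. If the integral of the rate is $\prec y^2$, the martingale is $\prec y$, uniformly in time. We use freely the usual norm bounds for Gaussian matrices, and the following results.

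\begin{enumerate}
\item[(Q1)] \cite[Th. 3]{PSSS} Let $Y$ be a direct sum of independent $W\times W$ GOEs of variance $\frac1{2W+1}$, with total size $R$, and let $A$ be deterministic and symmetric. The number $\mc N$ of eigenvalues of $A+Y$ in an interval $J$ satisfies $\E\,\mc N(\mc N-1)\cdots(\mc N-k+1)\le(CR|J|)^k$ for all $k\ge1$.

\item[(Q2)] \cite[Th. 2.2]{LSY} Let $V$ be deterministic and symmetric, of size $\asymp n$, with $\|V\|\le n^C$ and $\im\av{(V-z)^{-1}}\asymp1$ for $|\re z|\le n^{-1/8}$, $n^{-3/4}\le\im z\le10$. Add to $V$ a GOE of variance $n^{-3/2}$. Then the eigenvalues, multiplied by $n\im m/\pi$, converge to $\Sine$. Here $m\in\C^+$ solves $m=\av{(V-n^{-1/2}m)^{-1}}$.

\item[(Q3)] \cite{AM} Let $G=(V+X_\Lambda/\sqrt{2W+1})^{-1}$, where $\Lambda$ is finite and $V$ is any real diagonal matrix. The average of $|G_{xy}|^{1/2}$ over $X_{xx}$ and $X_{yy}$ is at most $W^C$.

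\item[(Q4)] \cite{DH} The limiting singular value distribution of a triangular $W\times W$ matrix with independent Gaussian entries of variance $1/W$ has no atom at $0$. (This limit depends only on the variances, so it is the same for real and complex entries.)
\end{enumerate}

Call a random $W\times W$ matrix {\it tame} if for each $\delta>0$ there are $C,c$ such that, for $W$ large and with probability at least $1-e^{-cW}$, at most $\delta W$ of its singular values exceed $C$. Sums and products of tame matrices are tame. By (Q1) with $k=\lceil\delta W\rceil$, the matrix $(Y+A)^{-1}$ is tame if $Y$ is one GOE block and $A$ is symmetric and independent of $Y$, uniformly in $A$. By (Q4) and Gaussian concentration, the inverse of the triangular matrix in (Q4) is tame.

\subsection{A one-sided comparison}
For a finite interval $I\subset\Z$, let
$$H^I=H_I-E-H_{II^c}(H_{I^c}-E)^{-1}H_{I^cI}$$
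be the Schur complement. All such inverses exist almost surely, by spectral averaging over the diagonal entries. Since $(H^I)^{-1}$ is a compression of the compact operator $(H-E)^{-1}$, the min-max principle gives
\begin{equation}\label{minmax}
\Xi(J)\ge\#\{\text{eigenvalues of $H^I$ in $J$}\}\qquad\text{for }J=(0,s)\text{ or }(-s,0).
\end{equation}

\begin{Lem}\label{sand}
Suppose that for every choice of $E$ and every $\delta\in(0,1)$ there are point processes $\Xi'$, converging to $\Sine$ dilated to intensity $1-\delta$, such that $\PP(\Xi(J)<\Xi'(J))\to0$ for all $J$ as in \eqref{minmax}. Then $\Xi$ converges to $\Sine$.
\end{Lem}

\begin{pr}
By Fatou's lemma, $\liminf\E\min(\Xi(J),\Xi'(J))\ge(1-\delta)|J|$. As $E$ and $\delta$ are arbitrary, $\liminf\E\,\Xi(J)\ge|J|$ for every bounded interval $J$. Apply this to the complement of $J$ in an interval of integer length. By \eqref{one}, we get $\E\,\Xi(J)\to|J|$. Therefore $\limsup\PP(\Xi(J)\ne\Xi'(J))\le\delta|J|$ for $J$ as in \eqref{minmax}. Letting $\delta\to0$ gives the convergence of the joint laws of these counts.
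\end{pr}

\subsection{One GOE block}

\begin{Lem}\label{MF}
Let $n\to\infty$, let $Y$ be a GOE of variance $1/n$ and size at most $Cn$, and let $A$ be deterministic and symmetric. Suppose that $\im\om\ge c$ and that $M=(A-\om)^{-1}$ satisfies $|\av M-\om|\le n^{-\beta}$, with $\beta\in(0,\frac14]$ fixed.
\begin{enumerate}
\item The eigenvalues of $A+Y$, multiplied by $n\im\om/\pi$, converge to $\Sine$.
\item Let $Q\ge0$ be real and deterministic, with $\|M^*QM\|_2\le n^{-\beta}\Tr M^*QM$. Then w.o.p.\ all unit eigenvectors $w$ of $A+Y$ with eigenvalue in $[-C/n,C/n]$ satisfy $w^\T Qw=(1+o(1))\av{M^*QM}$.
\end{enumerate}
\end{Lem}

\begin{pr}
Put $F(\zeta)=\av{(A-\zeta)^{-1}}$ and $z_t(\zeta)=\zeta-tF(\zeta)$ for $t\in[0,1]$. Since $\av{MM^*}=\im\av M/\im\om=1+o(1)$,
$$\re z_t'(\om)=1-t\av{MM^*}+2t\av{(\im M)^2}\ge c.$$
So the maps $z_t$ are uniformly bi-Lipschitz on a disc $\Omega$ of fixed radius about $\om$, on which $\im F\asymp1$. After moving $\om$ by $O(n^{-\beta})$, which multiplies $M$ by $1+O(n^{-\beta})$, we can assume that $z_1(\om)=0$.

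Let $Y_t$ be a matrix Brownian motion with $Y_1=Y$. For $\zeta\in\Omega$, set $G=(A+Y_t-z_t(\zeta))^{-1}$, $\eta=\im z_t(\zeta)$ and $e=\av G-F(\zeta)$. We only consider times for which $\eta\ge cn^{-1+\kappa}$, where $\kappa=\beta/2$. It\^o's formula gives
\begin{equation}\label{ito1}
\ud G=-G\,\ud Y\,G+(eG^2+n^{-1}G^3)\,\ud t.
\end{equation}
Until $|e|$ reaches $n^{\kappa/2}/(n\eta)$, the martingale part of $e$ has rate $O(n^{-2}\eta^{-3})$, and
$$|\av{G^3}|\le C\eta^{-2},\qquad|\av{G^2}|\le\im\av G/\eta\le(1+Cn^{-\kappa/2})|\dot\eta|/\eta.$$
Gronwall's lemma gives $e\prec1/(n\eta)$, so the threshold is not reached. Here and below, a net of polynomial size makes the bounds uniform in $\zeta$.

(1) Cutting the eigenvalues of $A$ at $\pm n^3$ changes $(A+Y-i)^{-1}$ by $O(n^{-3})$ in norm w.o.p., so we can assume $\|A\|\le n^3$. By the bound on $e$, w.o.p.\ (Q2) applies to $V=A+Y_{1-n^{-1/2}}$. Moreover $\av{(V-n^{-1/2}m)^{-1}}=\om+o(1)$ for $m$ in a fixed disc about $\om$, so that the solution in (Q2) is $\om+o(1)$.

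(2) Normalize $\Tr M^*QM=1$ and put $B=Q-1/n$. Then $\Tr B\im M=0$, the trace norm of $M^*BM$ is at most $2$, and $\|M^*BM\|_2\le Cn^{-\beta}$. Hence $\varphi(\zeta)=\Tr B(A-\zeta)^{-1}$ has bounded derivatives on $\Omega$, and $\im\varphi(\om)=0$. Put
$$u=\Tr BG-\varphi,\qquad\alpha=\Tr\big[(B\im G)^2\big].$$
Define $\om'$ by $z_1(\om')=in^{-1+\kappa}$, and let $\Omega_k$ be the set of $(t,\zeta)$ with $|\zeta-\om'|\le2^{-k}c\,(1-t+n^{-1+\kappa})$. This set is stable under decreasing $t$. On it, $\eta\asymp1-t+n^{-1+\kappa}$ and $|\im\varphi|\le C\eta$.

Suppose that $u\prec\theta$ on $\Omega_k$. By the resolvent identity, this holds for $k=0$ with $\theta=n^C$. By Cauchy's formula, on $\Omega_{k+1}$,
$$\Tr BG^2\prec1+\theta/\eta,\qquad\Tr BG^3\prec1+\theta/\eta^2.$$
Also $\Tr BGG^*=\im(u+\varphi)/\eta\prec1+\theta/\eta$. In a real basis where $G=\diag(r_i)$, the second order It\^o term of $\alpha$ is
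$$\frac1n\sum_{i,j}(\im r_ir_j)^2(B_{ii}B_{jj}+B_{ij}^2)\le\frac{|\Tr BGG^*|^2+|\Tr BG^2|^2}{n}+\frac{\alpha}{n\eta^2}.$$
The rest of the drift of $\alpha$ is $\prec\alpha/(n\eta^2)$, and its martingale part has rate at most $C\alpha^2/(n\eta^2)$. Since $\int\ud t/(n\eta^2)\le Cn^{-\kappa}$ and $\alpha\le Cn^{-2\beta}$ at time $0$, a stopping argument gives $\alpha\prec n^{-2\beta}+n^{-\kappa}\theta^2$.

The martingale part of $u$ has rate at most $2\alpha/(n\eta^2)$. So \eqref{ito1} gives $u\prec n^{-\beta}+n^{-\kappa/2}\theta$ on $\Omega_{k+1}$. After finitely many steps we get $\alpha\prec n^{-2\beta}$ at $(1,\om')$. Finally $|w^\T Bw|\le2\eta\sqrt\alpha\prec n^{-1-\beta/2}$.
\end{pr}

\subsection{The case $g^2\ll W$}\label{s:weak}
Let $K$ be a large constant; in this subsection $C$ does not depend on $K$. Take an integer $r_0\to\infty$ with $Kg^2\le r_0\le W/2$. Put $r_k=2^kr_0$ and $I_k=[-r_k,r_k]$ for $k\le k_1$, where $W/4<r_{k_1}\le W/2$. Write
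$$H^{I_k}=(D-E+gX)_{I_k}+V_k,\qquad U_k=X_{I_kI_k^c}D^{-1}X_{I_k^cI_k}.$$
The matrix $V_k$ is independent of $X_{I_k}$, which is a full GOE.

Let $r\le r_k$, let $\Pi_r$ be the projection on $[-r,r]$, and let $u$ be a unit vector in its range. Then $u^\T U_ku=\sum_{|y|>r_k}(Xu)_y^2/y$. The $(Xu)_y$ are independent Gaussian variables whose variance is at most $1$, equals $1$ for $|y|\le W-r$, and vanishes for $|y|>W+r$. The terms $y$ and $-y$ cancel in the mean, as in the principal value of \cite{BE}, and leave $O(r/W)$. Bernstein's inequality and a net give
\begin{equation}\label{Uk}
\|\Pi_rU_k\Pi_r\|\le C\sqrt{r/r_k}\qquad\text{with probability at least }1-e^{-r}.
\end{equation}

We claim that with probability tending to one, for all $k$,
\begin{equation}\label{Vk}
\|V_k+g^2U_k\|\le Cg^2\eps_k,\qquad\eps_k=g/\sqrt{r_k}+1/r_k.
\end{equation}
We argue by downward induction, with $I_{k_1+1}=\Z$, $V_{k_1+1}=0$ and $J=I_{k+1}\setminus I_k$. We have
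$$V_k=(V_{k+1})_{I_k}-(gX+V_{k+1})_{I_kJ}\,\big[(D-E+gX+V_{k+1})_J\big]^{-1}(gX+V_{k+1})_{JI_k}.$$
With probability tending to one, $\|X_{I_kJ}\|\le C\sqrt{r_k}$ and $\||D|^{-1/2}X_J|D|^{-1/2}\|\le C/\sqrt{r_k}$ for all $k$. If $\|V_{k+1}\|\le g^2(\|U_{k+1}\|+1)$, the inverse is therefore $D_J^{-1}+O(\eps_k/r_k)$, and the subtracted term is $g^2X_{I_kJ}D^{-1}X_{JI_k}+O(g^2\eps_k)$. Summing the geometric series gives \eqref{Vk}. For $K$ large, $C\eps_k\le1$ and the induction continues.

\medskip\noindent{\it Proof of {\rm(i)}.} Take $r_0=\lfloor\min(1/g,W/2)\rfloor$ and $E=-\delta$, with $\delta<1/2$. Then $\|H^{I_0}-(D+\delta)_{I_0}\|\to0$ in probability. By \eqref{minmax}, $H$ has an eigenvalue in $(-\delta,\delta)$ with probability tending to one. By \eqref{one}, the probability of another one in $[-\frac12,\frac12)$ tends to zero. Stationarity gives the other values of $k$.

\medskip\noindent{\it Proof of {\rm(ii)} when $g^2/W\to0$.} Take $n=g^2$ and $r_0=\lceil Kn\rceil$. Then $H^{I_0}/n=A+Y$ with $Y$ as in Lemma \ref{MF} and $A=D/n+V$, $V=(V_0-E)/n$. For $r=\lceil\sqrt Kn\rceil$, \eqref{Uk} and \eqref{Vk} give $\|V\|\le C$ and $\|\Pi_rV\Pi_r\|\le CK^{-1/4}$.

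Let $|\om-i\pi|\le1$, $M_0=(D_{I_0}/n-\om)^{-1}$ and $M=(A-\om)^{-1}=(1-MV)M_0$. Riemann sums give
$$\av{M_0}=i\pi+O(1/K),\qquad\|M_0\|_2^2\le Cn,\qquad\|M_0(1-\Pi_r)\|_2^2\le CK^{-1/2}n.$$
The last two bounds pass to $M$. Hence $\av M=\av{M_0}-\av{MVM_0}=i\pi+O(K^{-1/4})$, and the equation $\av M=\om$ has a solution $\om=i\pi+O(K^{-1/4})$.

Given $\delta$, choose $K$ such that $\im\om\ge\pi(1-\delta)$. Let $\Xi'$ consist of the eigenvalues of $H^{I_0}$ multiplied by $\im\om/(\pi(1-\delta))\ge1$. By Lemma \ref{MF}(1), applied conditionally on $V_0$, and by \eqref{minmax}, the hypothesis of Lemma \ref{sand} holds.

\subsection{A chain of GOE blocks}\label{s:chain}
From now on $n=4W+2$ and, without loss of generality, $\sigma\le1/4$. Let $I$ be a union of $\ell+2$ consecutive {\it cells} of $\lfloor W/2\rfloor$ sites, with $\ell$ even. For $0\le a\le\ell$, let $P_a$ be the projection on the cells $a$ and $a+1$. Thus $\sum_{a\text{ even}}P_a=1$. Let $Y_a$ be independent GOEs of variance $1/n$ on the ranges of the $P_a$. We put
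$$\la=n^{-\sigma/4},\qquad\Theta=n\la^2.$$

\begin{Prop}\label{chain}
Suppose that $\ell\le CW^{1-\sigma}$. Let $A$ be a deterministic real symmetric matrix on $I$, let $v_a=\im\om_a\ge c$, and suppose that $M=(A-\sum_a\om_aP_a)^{-1}$ satisfies
\begin{equation}\label{hyp}
|\av{P_aM}-\om_a|\le n^{-1/3},\quad\|P_aMP_b\|\le Ce^{-c|a-b|},\quad\|P_aMP_{a+1}\|_2^2\ge cn.
\end{equation}
Then w.o.p.\ $G=(A+\sum_{a\ge1}Y_a-\om_0P_0)^{-1}$ satisfies, for all $a,b$,
$$|\av{P_aG}-\om_a|\le2\la,\qquad\|P_aGP_b\|_2\le2n\la.$$
\end{Prop}

\begin{pr}
Let the $Y_a$ be Brownian motions run up to time $t$, put $\tau=1-t\ge n^{-20}$, and redefine
$$G=\Big(A+\sum_{a\ge1}(Y_a-\tau\om_aP_a)-\om_0P_0\Big)^{-1}=G^\T.$$
Put $\eta_0=v_0$, $\eta_a=\tau v_a$ for $a\ge1$, and
$$h_a=\av{P_aG},\qquad\gamma_a=\im h_a,\qquad T_{ab}=T_{ba}=n^{-1}\|P_aGP_b\|_2^2.$$
The identity $\im G=G(\sum_b\eta_bP_b)G^*$ gives $\gamma_a=\sum_bT_{ab}\eta_b$. Sums over the letter $d$ always run over $1\le d\le\ell$.

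\medskip\noindent{\it Step 1: traces.} We show that for fixed $t$,
\begin{equation}\label{step1}
\max_a|h_a-\om_a|\prec\la^{3/2}\quad\text{on the event }\{\max T_{ab}\le\Theta,\ \max|h_a-\om_a|\le\la\}.
\end{equation}
In this step all $\prec$ bounds are on this event. Call $B$ {\it local} if it is deterministic, $\|B\|\le1$ and $B=P_aBP_b$ for some $a,b$. Suppose that $\av{BG}\prec\Upsilon$ uniformly for local $B$, with $\Upsilon\ge1$. This is true for $\Upsilon=n$.

For a local $B=P_aBP_d$, consider $\mc D=\mc D_d(B)=\av{B(Y_d+th_d)G}$ as a function of $Y_d$. Let $\hat G$ be the compression of $G$ to the sites of $P_a$ and $P_d$. Its differential is $-\hat G\,\ud Y_d\,\hat G$. Let $\chi$ be a Lipschitz cutoff which equals $1$ when
$$\|\hat G\|_2\le Cn\la,\qquad\|Y_d\|\le C,\qquad|h_d|\le C,\qquad|\av{BG}|\le n^\eps\Upsilon,$$
and vanishes when one of these bounds fails by a factor $2$. On its support, $\|\nabla\chi\|_2\le Cn\la$ and $\|\nabla\mc D\|_2\le Cn^{1+\eps}\la^2\Upsilon$. For a function $\psi$ supported there, Gaussian integration by parts cancels the term $th_d$ and leaves
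$$|\E\,\mc D\psi|\le\frac C{n^2}\E\big[\|\hat G\|_2^2|\psi|+\|\hat G\|_2\|\nabla\psi\|_2\big].$$
With $\psi=\chi^{2p}|\mc D|^{2p-2}\bar{\mc D}$, this reads
$$\E|\chi\mc D|^{2p}\le C_p\big(\la^2\,\E|\chi\mc D|^{2p-1}+n^\eps\la^3\Upsilon\,\E|\chi\mc D|^{2p-2}\big).$$
Hence $\mc D\prec\la^{3/2}\Upsilon$. Now the resolvent identity gives, for every local $B$,
\begin{equation}\label{res}
\av{B(G-M)}=-\sum_d\mc D_d(BMP_d)+t\sum_d(h_d-\om_d)\av{BMP_dG}.
\end{equation}
Since $\sum_d\|BMP_d\|\le C$, the right side is $\prec\la\Upsilon$. So $\Upsilon$ can be replaced by $1+\la\Upsilon$, and after finitely many iterations $\av{B(G-M)}\prec\la$. Then \eqref{res} with $B=P_a$ becomes
$$h_a-\om_a-t\sum_d\kappa_{ad}(h_d-\om_d)\prec\la^{3/2},\qquad\kappa_{ab}=\av{P_aMP_bM}.$$

The Hermitian part of $\kappa$ is $T^0-2T'$, where $T^0$ is $T$ at time $0$ and $T'_{ab}=\av{P_a\im M\,P_b\im M}$. The matrix $T'$ is a Gram matrix, with $0\le T'_{ab}\le T^0_{ab}$ and $T'_{aa}\ge c$. As $T^0v=v+O(n^{-1/3})$, for real $x_a=v_af_a$ we get
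$$x^\T(1-T^0+T')x+o(\|x\|^2)\ge\sum_{a,b}T'_{ab}v_av_b\big[\tfrac12(f_a-f_b)^2+f_af_b\big]\ge c\|x\|^2.$$
So the Hermitian part of $1-t\kappa$ is at least $c$, and the same holds for its restriction to $a,b\ge1$. The entries of $\kappa$ decay exponentially. By the Combes--Thomas argument, so do those of the inverse of this restriction. It is thus bounded on $\ell^\infty$, and \eqref{step1} follows.

\medskip\noindent{\it Step 2: the network.} For $f\in\R^{\ell+1}$ with $f_0=0$, put
$$\mc E(f)=\frac12\sum_{a,b}\eta_a\eta_bT_{ab}(f_a-f_b)^2=f^\T\mc Lf,$$
where $\mc L$ is the restriction of $\eta\gamma-\eta T\eta$ to the indices $\ge1$. At time $0$ the conductances between neighbours are at least $c$, so $\max f_a^2\le C\ell\,\mc E(f)$. As long as $\mc L>0$, extend $\mc L^{-1}$ by zero and define
$$\Phi=T+T\eta\mc L^{-1}\eta T.$$
The entries of $\mc L^{-1}$ are nonnegative, so $\Phi_{ab}\ge T_{ab}$. For $j\in\R^{\ell+1}$,
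\begin{equation}\label{var}
j^\T\Phi j=\max_f\Psi(f),\qquad\Psi(f)=j^\T Tj+2j^\T T\eta f-\mc E(f).
\end{equation}
The inequality $\frac1{1-x}\le2+\frac{x^2}{1-x}$ for $x<1$ gives, as forms on the indices $\ge1$,
\begin{equation}\label{Linv}
\mc L^{-1}\le2(\eta\gamma)^{-1}+\gamma^{-1}(\Phi-T)\gamma^{-1}.
\end{equation}
Let $t_*$ be the first time at which $\max\Phi_{ab}=\Theta$, or $\max|h_a-\om_a|=\la$, or $\tau=n^{-20}$. Up to $t_*$ we have $\gamma_a\asymp1$, and $\mc L$ stays positive by \eqref{Linv}.

Let $j$ be a sum of two basis vectors. By \eqref{var}, $j^\T\Phi j\le C\ell$ at time $0$. We shall prove that, up to $t_*$,
\begin{equation}\label{goal}
j^\T(\Phi-\tfrac12T)j\quad\text{has drift at most }\frac{C\sqrt\la\,\Theta}\tau\text{ and rate at most }\frac{C\la\Theta^2}\tau.
\end{equation}
This implies the proposition. Indeed, for $j=e_a+e_b$ this process dominates $\Phi_{ab}$. Since $\int\ud t/\tau\le C\log n$ and $\ell=o(\Theta)$, we get $\max\Phi_{ab}\le\Theta/2$ at time $t_*$ w.o.p. By \eqref{step1}, applied on a grid of mesh $n^{-200}$, also $\max|h_a-\om_a|\le\la/2$ at time $t_*$. Hence $\tau=n^{-20}$ at that time. Then $\|G\|\le n^3$, while the remaining variation of $G^{-1}$ up to $t=1$ has norm $\prec n^{-10}$, and the conclusion follows.

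From now on $f$ is the maximizer in \eqref{var}. It satisfies
\begin{equation}\label{EL}
\gamma_df_d=(T(j+\eta f))_d=(\Phi j)_d,\qquad\mc E(f)=j^\T(\Phi-T)j.
\end{equation}
With $\mc E_a=\sum_bT_{ab}\eta_b(f_b-f_a)^2$, we have $\sum_a\eta_a\mc E_a=2\mc E(f)$, and therefore
\begin{equation}\label{sums}
\|f\|_\infty\le C\Theta,\qquad\mc E(f)\le4\Theta,\qquad\sum_d\mc E_d\le\frac{C\Theta}\tau,\qquad\sum_dT_{ad}\le\frac C\tau.
\end{equation}

\medskip\noindent{\it Step 3: the equation for $T$.} Put $Y=\sum_dY_d$, $\Delta_d=(h_d-\om_d)P_d+n^{-1}P_dGP_d$ and $\Delta=\sum_d\Delta_d$. Up to $t_*$, $\Delta_d$ and $\Delta$ have norm $O(\la)$. It\^o's formula gives $\ud G=-G\,\ud Y\,G+G\Delta G\,\ud t$, and then
\begin{equation}\label{dT}
\ud T_{ab}=\ud\mm_{ab}+\sum_d\big(T_{ad}T_{db}+R^d_{ab}+\tilde R^d_{ab}\big)\ud t,
\end{equation}
where, with $\Lambda^d_a=P_dG^*P_aGP_d$,
\begin{gather*}
\ud\mm_{ab}=-2\re\av{P_aG\,\ud Y\,GP_bG^*},\\
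R^d_{ab}=2\re\av{P_aG\Delta_dGP_bG^*},\qquad\tilde R^d_{ab}=n^{-2}\Tr\Lambda_a^d\Lambda_b^d.
\end{gather*}
These three arrays are symmetric in $a,b$.

Let $\mc Ju=(\sqrt{\eta_a}P_au)_a$, a map into the direct sum of the ranges of the $P_a$. Functions of $a$ act on this sum by multiplication. Put $U_a=\mc JGP_a$ and $\mc G=\mc JG\mc J^*$. From $\im G=G\mc J^*\mc JG^*=G^*\mc J^*\mc JG$ and $\mc J^*\mc J\ge c\tau$ we get
\begin{equation}\label{ward}
\begin{gathered}
\|\mc G\|\le1,\qquad\|U_a\|^2\le n\la,\qquad\|U_a\|_2^2\le Cn,\\
\|G\mc J^*\|^2\le C/\tau,\qquad\|GP_a\|^2\le Cn\la/\tau,\qquad\|GP_a\|_2^2\le Cn/\tau.
\end{gathered}
\end{equation}

Since $\Psi$ is linear in $T$, the differential of $j^\T\Phi j$ is the differential of $\Psi$ at fixed $f$, plus the It\^o correction $\ud\rho^\T\mc L^{-1}\ud\rho$, where
$$\ud\rho_d=\eta_d\Big[(\ud\mm\,j)_d-\sum_b\eta_b(f_d-f_b)\,\ud\mm_{db}\Big].$$

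\medskip\noindent{\it Step 4: the drift at fixed $f$.} Put $k=j+\eta f$ and $p_d=\sum_bT_{db}\eta_bf_b^2$. Then $\Psi=k^\T Tk-\sum_{a,b}\eta_af_a^2T_{ab}\eta_b$. The terms $T_{ad}T_{db}$ in \eqref{dT}, together with $\dot\eta_d=-v_d$, contribute
$$\sum_d\Big[(Tk)_d^2-p_d\gamma_d-v_d\big(2f_d(Tk)_d-\gamma_df_d^2-p_d\big)\Big].$$
By \eqref{EL}, this equals
$$\sum_d(\gamma_d-v_d)(\gamma_df_d^2-p_d)=\sum_d(\gamma_d-v_d)\big(2f_d(Tj)_d-\mc E_d\big),$$
which is $O(\la\Theta/\tau)$ by \eqref{sums}. This is the main cancellation. We now bound the contributions of $R$ and $\tilde R$ to the three terms of $\Psi$.

For the term $\mc E(f)$, fix $d$, put $F_a=f_a-f_d$ and expand $(f_a-f_b)^2=F_a^2-2F_aF_b+F_b^2$. For real $\varphi,\psi$,
\begin{align*}
\sum_{a,b}\eta_a\eta_b\varphi_a\psi_bR^d_{ab}&=\frac2n\re\Tr\big(\varphi U_d\Delta_dU_d^\T\psi\,\mc G^*\big),\\
\sum_{a,b}\eta_a\eta_b\varphi_a\psi_b\tilde R^d_{ab}&=\frac1{n^2}\Tr\big(U_d^*\varphi U_d\,U_d^*\psi U_d\big).
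\end{align*}
We have $\|FU_d\|_2^2=n\mc E_d$, and $U_d^\T\mc G^*=P_d(\im G)\mc J^*$ is the entrywise imaginary part of $U_d^\T$. So for $(\varphi,\psi)=(F,F)$ and $(F^2,1)$ both expressions are $O(\la\mc E_d)$, by \eqref{ward}. The sum over $d$ is $O(\la\Theta/\tau)$.

For the term $j^\T T\eta f$, we have
\begin{align*}
\Big|\sum_{b,d}\eta_bf_bR^d_{ab}\Big|&\le\frac2n\|P_aG\|_2\,\|\Delta\|\,\|G\mc J^*\|\,\|f\|_\infty\|U_a\|_2\le\frac{C\la\Theta}\tau,\\
\Big|\sum_{b,d}\eta_bf_b\tilde R^d_{ab}\Big|&\le\frac1{n^2}\sum_dnT_{ad}\|U_d\|^2\|f\|_\infty\le\frac{C\la\Theta}\tau.
\end{align*}

For the term $j^\T Tj$, we have
$$\Big|\sum_dR^d_{ab}\Big|\le\frac2n\|P_aG\|\,\|\Delta\|\,\|GP_b\|_2\,\|P_bG^*P_a\|_2\le\frac{C\sqrt\la\,\Theta}\tau.$$
Here the contribution of $\tilde R$ need not be small, which is why $\frac12T$ is subtracted in \eqref{goal}. After this subtraction, what remains is $\frac12\sum_d[j^\T\tilde R^dj-(Tj)_d^2]$. It is nonpositive, because $\tilde R^d_{ab}\le n^{-2}\Tr\Lambda^d_a\Tr\Lambda^d_b=T_{ad}T_{db}$.

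\medskip\noindent{\it Step 5: the martingales.} For real coefficients $q$,
\begin{align}
\textstyle\sum_{a,b}\eta_a\eta_bq_{ab}\,\ud\mm_{ab}&\quad\text{has rate at most}\quad\frac{C\la}{n\tau}\sum_{a,b}\eta_a\eta_bT_{ab}q_{ab}^2,\label{M1}\\
\textstyle\sum_b\eta_bq_b\,\ud\mm_{ab}&\quad\text{has rate at most}\quad\frac{C\la^2}\tau\sum_b\eta_bT_{ab}q_b^2,\label{M2}\\
\ud\mm_{ab}&\quad\text{has rate at most}\quad\frac{C\la\Theta}\tau T_{ab}.\label{M3}
\end{align}
Indeed, the first sum is $-\frac2n\re\Tr(\ud Y\,G\mc J^*Z\mc JG)$, where $Z$ has blocks $Z_{ba}=\sqrt{\eta_a\eta_b}\,q_{ab}P_bG^*P_a$. Its rate is at most
$$\frac C{n^3}\sum_d\|P_dG\mc J^*ZU_d\|_2^2\le\frac C{n^3}\|G\mc J^*\|^2\,\|Z\|_2^2\,\max_d\|U_d\|^2,$$
which gives \eqref{M1}. For \eqref{M2}, replace $U_d$ by $P_aGP_d$, whose squared norm is at most $n\Theta$. For \eqref{M3}, also replace $G\mc J^*$ by $GP_b$. With \eqref{sums}, these bounds give the rate claimed in \eqref{goal}.

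It remains to bound the It\^o correction, using \eqref{Linv}. By \eqref{M2} and \eqref{M3}, the first term of \eqref{Linv} contributes at most
$$\frac C\tau\sum_d\eta_d\big[\la\Theta(Tj)_d+\la^2\mc E_d\big]\le\frac{C\la\Theta}\tau.$$
The second term is the covariance of an auxiliary centered Gaussian vector $\phi$, with $\phi_0=0$ and $\E\phi_a^2\le C\Theta$. Its contribution is the average over $\phi$ of the rate of
$$\phi^\T\ud\rho=\sum_a\eta_a\phi_a(\ud\mm\,j)_a-\frac12\sum_{a,b}\eta_a\eta_b(f_a-f_b)(\phi_a-\phi_b)\,\ud\mm_{ab}.$$
By \eqref{M2} and \eqref{M1}, this is at most $C(\la^2\Theta+\la\Theta^2/n)/\tau\le C\la^2\Theta/\tau$. This proves \eqref{goal}.
\end{pr}

\subsection{The case $cW\le g^2\le W^{3-2\sigma}$}
By Section \ref{s:weak} and extraction of subsequences, it remains to prove (ii) when $N/W\to L\in(0,\infty]$. Recall that $N=g\sqrt{2W+1}$. Fix $\delta\in(0,1)$. Take $I$ as in Section \ref{s:chain}, with endpoints $\pm KN+O(W)$. The constant $K$ will be large if $L<\infty$, and slightly less than $2$ if $L=\infty$. Then $\ell\asymp N/W\le CW^{1-\sigma}$, and
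$$H^I/N=A^0+X_I/\sqrt{2W+1},\qquad A^0=(D-E)/N-\Sigma.$$
Here $\Sigma$ is independent of $X_I$. It is the direct sum of two matrices acting on the two {\it borders}, that is, on the first and on the last $W$ sites of $I$. Each has the form $B\Gamma B^\T$, where $B$ is a block of $X/\sqrt{2W+1}$ and $\Gamma^{-1}$ is a GOE block plus an independent matrix. So each is tame. We condition on $\Sigma$ and assume, as holds with probability tending to one, that at most $W/8$ of its eigenvalues lie outside $[-C,C]$.

Let $S_{xy}=\frac1{2W+1}\mathbf 1_{|x-y|\le W}$ for $x,y\in I$. By \cite{HRS}, the equation
$$M^0=(A^0-i/W-Sm)^{-1},\qquad m_x=M^0_{xx},$$
has a solution with $\im M^0>0$. It is the equation used in \cite{BE}, with a boundary term.

\begin{Lem}\label{qve}
For a suitable $K$ and $W$ large, $\im\Tr M^0\ge(1-\delta/2)\pi N$, and the sum of $\im m_x$ over each cell is at least $cW$. This is uniform in $\Sigma$.
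\end{Lem}

\begin{pr}
In this proof $v=\im m$. We have
\begin{equation}\label{wd}
v_x\ge\sum_y|M^0_{xy}|^2(Sv)_y\ge|m_x|^2(Sv)_x.
\end{equation}
Summing over an interval of at most $W$ sites shows that $\sum|m_x|^2\le2W+1$ on this interval. Hence $|Sm|\le2$ and $|(Sm)_x-(Sm)_y|\le C\sqrt{|x-y|/W}$.

Let $I^\circ$ be $I$ without its borders. There, $1/m_x=(x-E)/N-i/W-(Sm)_x$. So $|m_x|\ge c$, and $|m_y|^{-2}\le2|m_x|^{-2}+C|x-y|/W$ for $|x-y|\le W$. Since the harmonic series diverges, the bound on $\sum|m_y|^2$ forces $|m_x|\le C$.

Thus $m$ is equicontinuous on the scale $W$ in $I^\circ$. Around any sequence of points of $I^\circ$, a subsequence converges to a continuous function $m$ on a closed interval $\mc I$. It satisfies $|m|\asymp1$ and, at distance at least $1$ from the ends,
\begin{equation}\label{cont}
\frac1m=V-Sm,\qquad Sm(u)=\frac12\int_{u-1}^{u+1}m.
\end{equation}
Here $V$ is affine with slope $1/L$. By \eqref{wd}, $v(u)\ge c\int_{\mc I\cap[u-1,u+1]}v$, so $v$ is either positive everywhere or identically zero.

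Suppose that $L<\infty$. Near the two ends $1/m=\mp K+O(1)$, uniformly in $K$. Differentiating \eqref{cont} gives
$$-\frac{m'(u)}{m(u)}=\frac{m(u)}L-\frac12m(u)\big(m(u+1)-m(u-1)\big).$$
Integrate over the interval where \eqref{cont} holds. The last term telescopes to $O(K^{-2})$, and the argument of $m$ goes from $\pi+O(1/K)$ to $O(1/K)$. Hence $\frac1L\int v=\pi+O(1/K)$. This gives $v>0$ and the first assertion.

Suppose that $L=\infty$. Then $\mc I$ is unbounded and $V$ is a constant with $|V|\le K<2$. If $v\equiv0$, then $m$ is real with constant sign, and averaging \eqref{cont} over long intervals gives $|V|\ge\inf|m+1/m|\ge2$. So $v>0$. As the base points are arbitrary, $v\ge c$ on $I^\circ$, and so in every limit.

Still for $L=\infty$, let $\mc I=\R$. Define $\mu\in\C^+$ by $\mu+1/\mu=V$, and put $w=m-\mu$. Then $w=m\mu\,Sw$ and $v=|m|^2Sv$. By the Cauchy--Schwarz inequality, the bounded function $p=|w|^2/v$ satisfies $p\le Sp$. Passing to a limit of translates, we can assume that $p$ attains its supremum at $0$. Then equality holds, so $w/v$ is constant on $[-1,1]$. If $w(0)\neq0$, this gives $m(0)\mu>0$, which is impossible for two points of $\C^+$. So $m\equiv\mu$, and
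$$\liminf N^{-1}\im\Tr M^0\ge\int_{-K}^K\sqrt{1-V^2/4}\,\ud V.$$
The integral tends to $\pi$ as $K\to2$, which gives the first assertion.

In both cases $v\ge c$ on $I^\circ$. Now at most $W/8$ singular values of $M^0$ are below $c$, so $\sum_{y\in\mc C}\|M^0e_y\|^2\ge cW$ for every set $\mc C$ of $\lfloor W/2\rfloor$ sites. On the inner half of a border, $Sv\ge c$. Since $M^0$ leaves the border invariant, \eqref{wd} shows that the sum of $v$ over the border is at least $cW$. Hence $Sv\ge c$ on all of $I$, and \eqref{wd} gives the second assertion.
\end{pr}

Put $\om_a=\av{P_aM^0}$ and $v_a=\im\om_a\ge c$. A pair of sites belongs to at most two of the blocks $P_a$, so we can write
$$X_I/\sqrt{2W+1}=X'+\sum_{a\ge0}Y_a,$$
where $X'$ is an independent Gaussian matrix with a variance profile $0\le S'\le S$. As diagonal matrices, $Sm=S'm+\sum_a\om_aP_a$. Run $X'$ as a Brownian motion and put
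$$M^t=\Big(A^0-i/W+X'_t-(1-t)S'm-\sum_a\om_aP_a\Big)^{-1},\qquad m^t_x=M^t_{xx}.$$
Then $\|M^t\|\le C$. The martingale part of $m^t_x$ has rate $O(1/W)$. The drift of $M^t$ is $M^t[S'(m^t-m)+S'\circ M^t]M^t$, where the entrywise product $S'\circ M^t$ has norm $O(W^{-1/2})$ by Schur's test. Gronwall's lemma gives $\max_x|m_x^1-m_x|\prec W^{-1/2}$.

It follows that w.o.p., for all $|s|\le C/N$, the matrix $A=A^0+X'-s$ satisfies \eqref{hyp}. The first bound is immediate. The third comes from the diagonal entries in the cell $a+1$ and Lemma \ref{qve}. The second is the Combes--Thomas estimate, with a weight which is constant on each border. We condition on such an $X'$.

Let $\mc A(s)$ be the Schur complement of $H^I/N-Y_0-s$ on the range of $P_0$. It is independent of $Y_0$. Put
$$\mc M=(\mc A(s)-\om_0)^{-1},\qquad Q(s)=-\mc A'(s),\qquad G=(H^I/N-Y_0-s-\om_0P_0)^{-1}.$$
The block inversion formula gives $\mc M=P_0GP_0$ and $\mc M^*Q\mc M=P_0G^*GP_0$. Since $v_0GP_0G^*=\im G$, Proposition \ref{chain} shows that for each $|s|\le C/N$, w.o.p.,
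\begin{gather*}
|\av{\mc M}-\om_0|\le2\la,\qquad\av{\mc M^*Q\mc M}=(1+o(1))q,\quad\text{where }q=\frac{\im\av{M^0}}{v_0}\asymp\ell,\\
\|\mc M^*Q\mc M\|_2\le\sum_{a\text{ even}}\|P_aGP_0G^*P_a\|_2\le C\ell n\la.
\end{gather*}
So Lemma \ref{MF} applies to $\mc A(s)+Y_0$ and $Q(s)$, with $\beta=\sigma/5$. Let $\Xi'$ consist of the eigenvalues of $\mc A(0)+Y_0$ multiplied by $nv_0/(\pi(1-\delta))$. It has the limit required in Lemma \ref{sand}.

Fix $s_0>0$ and put $y_0=\pi(1-\delta)s_0/(nv_0)$. Let $\xi_i(y)$ be the ordered eigenvalues of $H^I/N-yP_0$. They are continuous, nonincreasing and piecewise analytic. Except for finitely many $s$, the equality $\xi_i(y)=s$ holds for some $i$ exactly when $y$ is an eigenvalue of $\mc A(s)+Y_0$, with the same multiplicity. Moreover $-1/\xi_i'(y)=w^\T Q(s)w$ for a corresponding unit eigenvector $w$. In particular, $\Xi'((0,s_0))$ is the number of $i$ such that $\xi_i$ vanishes in $(0,y_0)$.

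Such an $i$ has $\xi_i(0)>0$. Suppose that $\xi_i(0)\ge s_0/N$. Then $\xi_i$ takes every value $s\in(0,s_0/N)$ on $(0,y_0)$. By Lemma \ref{MF}(2) and Fubini's theorem, with probability tending to one, the estimate $w^\T Q(s)w=(1+o(1))q$ holds for all the eigenvectors concerned, outside a proportion $o(1)$ of these values of $s$. Integrating $-1/\xi_i'$ over $s$, we obtain
$$y_0\ge(1-o(1))\frac{qs_0}N\ge(1-o(1))\frac{\pi(1-\delta/2)s_0}{nv_0},$$
which is false. Hence $H^I$ has at least $\Xi'((0,s_0))$ eigenvalues in $(0,s_0)$. The same argument applies to $(-s_0,0)$. By \eqref{minmax} and Lemma \ref{sand}, part (ii) is proved.

\subsection{Localization}\label{s:loc}
In the last two subsections, a {\it block} is a set of $W$ consecutive sites.

\begin{Prop}\label{loc}
Let $\Lambda$ be a finite union of consecutive blocks, let $V$ be real and diagonal with $\|V\|\le K$, and let $G_{ik}$ be the blocks of $G=(V+X_\Lambda/\sqrt{2W+1})^{-1}$. For $W$ large, with constants depending only on $K$,
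$$\E\|G_{ik}\|^{1/4}\le W^Ce^{-c|i-k|/W}.$$
\end{Prop}

\begin{pr}
The matrix $G^{-1}$ is block tridiagonal. Its diagonal blocks $A_j$ are $V_j$ plus a GOE, and its upper blocks $B_j$ are triangular. Let superscripts denote restrictions to sets of blocks. For $i+1<i'\le k$,
$$G_{ik}=G_{ii}\,B_i\,G^{(i,i')}_{i+1,i'-1}\,B_{i'-1}\,G^{>i}_{i'k}.$$
Iterate this with segments of $W^2$ blocks, the last one being shorter. Integrate over $A_i,A_{i'},\dots$, in this order, with (Q3). The remaining factors are independent. It is therefore enough to treat the corner $G_{1\ell}$ of a system of $\ell\le W^2$ blocks.

Put $\Sigma_1=0$, $\Gamma_j=(A_j-\Sigma_j)^{-1}$ and $\Sigma_{j+1}=B_j^\T\Gamma_jB_j$. Let $u=Ge$, where $e$ is a basis vector of the last block. For $j<\ell$,
$$u_j=-\Gamma_jB_ju_{j+1},\qquad B_ju_{j+1}=b_j-\Sigma_j^+u_j,\qquad(A_j-\Sigma_j-\Sigma_j^+)u_j=-b_j,$$
where $\Sigma_j^+=B_jG^{>j}_{j+1,j+1}B_j^\T$ and $b_j=B_j(G^{>j}e)_{j+1}$. The objects $\Sigma_j,\Sigma_j^+,b_j$ are independent of $A_j$. The matrices $\Sigma_j$, $\Sigma_j^+$, $B_j^{-1}$ and $(\Sigma_j^+)^{-1}$ are tame.

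\medskip\noindent{\it Step 1: most blocks are nondegenerate.} Let $Z$ be a function of the blocks other than $A_j$, with at least $W/2$ singular values above $c$. We claim that
\begin{equation}\label{anti}
\|Zu_j\|\ge c'\|u_j\|\qquad\text{with probability at least }1-e^{-c'W}.
\end{equation}
Condition on all blocks but $A_j$. Let $\mc V$ be spanned by the other right singular vectors of $Z$, so that $\dim\mc V\le W/2$. By tameness, we can assume that there is a projection $\Pi$ of rank at least $3W/4$ with $\Pi b_j=0$ and $\|\Pi(\Sigma_j+\Sigma_j^+)\|\le C$. The matrix $O=\Pi(A_j-\Sigma_j-\Sigma_j^+)$ vanishes on $u_j$, and $\|O\|\le C$ when $\|A_j\|\le C$.

For a fixed unit vector $y$, the Gaussian vector $A_jy$ has covariance at least $\frac1{2W+1}$, so $\PP(\|Oy\|\le\theta)\le(C\theta)^{3W/4}$. Use a net of $(C/\theta)^{W/2}$ points in the unit sphere of $\mc V$, with $\theta$ a small constant. Outside an exponentially small event, $\|Oy\|\ge\frac\theta2\|y\|$ on $\mc V$. Then $\operatorname{dist}(u_j,\mc V)\ge c\|u_j\|$, which gives \eqref{anti}.

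Let $\Pi_j$ be the spectral projection of $\Sigma_j$ on $[-C,C]$, for a large $C$. Define unit vectors $\hat u_j,w_j$ and numbers $r_j>0$ by
$$\hat u_j=\frac{u_j}{\|u_j\|},\qquad w_j=-\frac{B_ju_{j+1}}{\|B_ju_{j+1}\|},\qquad\Gamma_jw_j=r_j\hat u_j.$$
Call $j\le\ell-2$ {\it good} if $\|A_j\|,\|B_j\|,r_j\le C$ and $\|\Pi_jw_j\|\ge c$. This has probability at least $1-e^{-cW}$. To bound $r_j$, apply \eqref{anti} to the product of the projection on $b_j^\perp$ with $\Sigma_j^+$. To bound $\Pi_jw_j$, apply it at the block $j+1$ with $Z=\Pi_jB_j$.

\medskip\noindent{\it Step 2: each good block fluctuates.} Given the $B_j$, the matrices $\Gamma_j$ have a joint density proportional to
$$\prod_j|\det\Gamma_j|^{-W-1}\exp\Big(-\tfrac{2W+1}4\|A_j-V_j\|_2^2\Big),\qquad A_j=\Gamma_j^{-1}+B_{j-1}^\T\Gamma_{j-1}B_{j-1}.$$
For even $j\le\ell-2$, drop the index $j$ and put
$$y=\Pi w/\|\Pi w\|^2,\qquad R=\hat uy^\T+y\hat u^\T-(\hat u^\T w)\,yy^\T,$$
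with $y=w$ if $\Pi w=0$. Then $Rw=\hat u$, so $\Gamma=\Gamma^\circ+rR$ with $\Gamma^\circ w=0$. The vectors $w,y$ depend only on the $B$'s, on $\Gamma_{j-1}$ and on $\hat u_{j+1}$. Given them, $\Gamma\mapsto(\Gamma^\circ,r\hat u)$ is linear, and Lebesgue measure becomes a multiple of $r^{W-1}\ud r\,\ud\hat u\,\ud\Gamma^\circ$.

Make these changes of variables in decreasing order of $j$. Let $\mc F$ be generated by all the resulting variables except these $r_j$. Given $\mc F$, the $r_j$ are independent, and $\|u_1\|$ is an $\mc F$-measurable multiple of their product. The conditional density of $r_j$ is
$$p(r)\propto r^{W-1}|\det\Gamma_j|^{-W-1}\exp\Big(-\tfrac{2W+1}4\big(\|A_j-V_j\|_2^2+\|A_{j+1}-V_{j+1}\|_2^2\big)\Big).$$

If $j$ is good, then $r\Gamma^{-1}\hat u=w$ and $\|\Gamma^{-1}y\|=\|(A_j-\Sigma_j)y\|\le C$. So $rR$, $r\Gamma^{-1}R$ and $r\Gamma^{-1}R\Gamma^{-1}$ have rank at most $2$ and bounded norm. Replace $r$ by $r(1+\theta)$ with $|\theta|\le c$. The first two derivatives of $A_j$ in $\theta$ then have bounded rank and norm, and $A_{j+1}$ is affine in $\theta$ with such a derivative. Hence $|\partial_\theta^2\log p(r(1+\theta))|\le CW$. For $\theta=W^{-1/2}$, this gives
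$$p(r)\le C\big[p(r(1+\theta))+p(r(1-\theta))\big].$$
Let $\pi_j=\PP(j\text{ good}\,|\,\mc F)$. Integrating over the good $r$ in $J=[a,a(1+\theta/2)]$, we get $\PP(r_j\notin J\,|\,\mc F)\ge c\pi_j$ for every $a>0$. This bounds the conditional variance of $r_j^{1/4}$ from below, and yields
$$\E[r_j^{1/4}\,|\,\mc F]^2\le e^{-c\pi_j/W}\,\E[r_j^{1/2}\,|\,\mc F].$$
Multiply over $j$ and use the Cauchy--Schwarz inequality:
$$\big(\E\|u_1\|^{1/4}\big)^2\le\E\,e^{-c\sum\pi_j/W}\;\E\|u_1\|^{1/2}\le W^C\big(e^{-c\ell/W}+e^{-cW}\big).$$
The last step uses (Q3), and Markov's inequality for $\sum(1-\pi_j)$. Since $\ell\le W^2$, summing over $e$ completes the proof.
\end{pr}

\subsection{The case $g\gg W^{3/2}\log W$}\label{s:poi}
Here $N\gg W^2\log N$. Choose a multiple $R$ of $W$ with $W^2\log N\ll R\ll N$. Fix $K$, and cover $[-KN,KN]$ by a minimal family of consecutive boxes of length $R$. Let $\tilde H$ be the direct sum of the restrictions of $H$ to the boxes, and let $\tilde\Xi$ be the eigenvalue process of $\tilde H-E$. For $z\in\C^+$ put $\varphi_z(u)=\im(u-z)^{-1}$. We claim that
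\begin{equation}\label{dec}
\limsup\E|\Xi(\varphi_z)-\tilde\Xi(\varphi_z)|\le C_z/K^2,
\end{equation}
locally uniformly in $z$, with $C_z$ independent of $K$. To see this, we compare the diagonal entries of the two resolvents at $E+z$, in three regions.

By stationarity, the sites outside the boxes contribute at most $\sum_{|x|>KN}\int\varphi_z(u+x-E)\,\nu(\ud u)$. Since $\int u^2\nu(\ud u)\le2N^2$, this is at most $C_z/K^2+o(1)$.

Next, a diagonal block of either resolvent has the form $N^{-1}(Y-A-iA'-i\eta)^{-1}$, where $Y$ is a GOE independent of the real symmetric matrices $A$ and $A'\ge0$, and $\eta>0$. By Poisson's formula, this is the average of $N^{-1}(Y-A-tA'-i\eta)^{-1}$ over a standard Cauchy variable $t$. By (Q1), the imaginary part of its trace has mean $O(W/N)$. So the blocks within distance $C_1W^2\log N$ of the ends of the boxes contribute $o(1)$.

Finally, Proposition \ref{loc} applies to a box at all real energies in $[-N,N]$, and (Q3) applies at all real energies. The logarithm of the norm of a block of the resolvent of a box is at most the Poisson integral of its boundary values. The harmonic measure of $[-N,N]$ seen from $E+z$ exceeds $1/2$. So, by H\"older's inequality, the proposition also holds at $E+z$, with $c/2$ in place of $c$. Both resolvents are bounded by $1/\im z$. The resolvent identity then shows that each remaining block contributes at most $N^{C-cC_1}$. Taking $C_1$ large proves \eqref{dec}.

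The process $\tilde\Xi$ is a sum of $O(KN/R)$ independent processes. By (Q1), each has mean $O(R|J|/N)$ and second factorial moment $O((R|J|/N)^2)$ on an interval $J$. Since $R/N\to0$, along a subsequence the mean measure of $\tilde\Xi$ converges to a measure with bounded density, and $\tilde\Xi$ converges to the Poisson process with this intensity.

Adding a constant $s$ to $\tilde H$ shifts $O(KN)$ independent Gaussian variables of variance $2g^2$. It changes the law of $\tilde H$ by $O(|s|\sqrt{KN}/g)=o(1)$ in total variation. So the limiting intensity is a constant $\rho_K$. By \eqref{one}, the average of $\E\,\Xi(\varphi_z)$ over $z\in i+[0,1]$ is $\pi$. Hence \eqref{dec} gives $\rho_K=1+O(K^{-2})$.

Let $K\to\infty$ along a diagonal subsequence. By \eqref{dec}, for every finite linear combination $\psi$ of the $\varphi_z$, the variable $\Xi(\psi)$ converges in law to the corresponding sum for the Poisson process of intensity one. Such combinations approximate any continuous compactly supported function in the norm $\sup(1+u^2)|\psi(u)|$, and $\E\,\Xi(\varphi_i)\le C$ by \eqref{one}. This proves (iii), and Theorem \ref{main}. \hfill$\square$

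\section{Examples}

\subsection{A coupling which is a power of the width}
Let $g=W^a$. By Theorem \ref{main}, the local spectrum tends to a lattice for $a<0$, to $\Sine$ for $0<a<3/2$, and to a Poisson process for $a>3/2$. The value $a=1/2$ separates the two regimes of the strength function $\nu$ considered by Wigner \cite{Wig}, the Lorentzian one and the semicircular one. It is not visible in the limiting local statistics.

\subsection{A finite uniform spectrum perturbed by a narrow band}
Let now $n$ denote the dimension, and consider as in \cite[Sect. 2.1]{BE} the matrix
$$D_n^\eps=\diag(k/n)_{1\le k\le n}+\sqrt{\eps/n}\,X_{[1,n]}.$$
We let $\eps$ and $W$ depend on $n$, with $\log n\le W\ll n/\log n$ and $\eps W\ll n$. Then $nD_n^\eps=H_{[1,n]}$ with $g=\sqrt{n\eps}$, and $N\ll n$.

Fix $x\in(0,1)$ and put $E=nx$. On the set $\{k:|k-E|>cn\}$, the operator $|D-E|^{-1/2}gX|D-E|^{-1/2}$ has norm $O(N/n)$ with probability tending to one. By a Neumann series, the unit eigenvectors of $H$ and of $H_{[1,n]}$ with eigenvalue $E+O(1)$ have norm $O(e^{-cn/W})$ outside $[W+1,n-W]$. Those of either operator are thus approximate eigenvectors of the other, with an error smaller than any power of $1/n$. So the two local spectra have the same limit.

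It follows that the eigenvalues of $n(D_n^\eps-x)$ near $0$ stay close to the unperturbed ones if $n\eps\to0$, converge to $\Sine$ if $1\ll n\eps\le W^{3-\sigma}$, and converge to a Poisson process if $n\eps\gg W^3\log^2W$. In particular, for a fixed $\eps$ and $W=\lfloor n^a\rfloor$ with $0<a<1$, the statistics pass from Poisson to GOE at $a=1/3$.

\end{document}
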